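# A Short Analysis of a Learning-Augmented Overlay Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits LASLiN, the learning-augmented skip list network of Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid. Their main theorem says that LASLiN is $O(1)$-consistent and $O(\log^2 n)$-robust, and has maximum degree $O(\log^2 n)$ with high probability. We give a short, self-contained proof. Routing paths and neighborhoods both consist of *records* (running maxima) of the heights. This gives consistency at once, and a single induction that deletes the lowest node gives the other two guarantees. As in the original proof, consistency is relative to the best network whose heights are legal predictions. We show that the claim is false if that benchmark may use unbounded heights.

## 1 Introduction

An overlay network should have short routing paths and small degrees. When the traffic can be predicted, it should also bring the busiest pairs of nodes close together, without suffering much if the prediction is wrong. Dallot et al. [4] achieve this in skip list networks with a simple rule, called LASLiN: every node adds a random fraction to its predicted integer height.

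Their analysis has two stages. The first treats purely random heights in four theorems, which bound path lengths and degrees in expectation and then, through independence arguments and Chernoff bounds, with high probability [4, Theorems 3–6]. The second splits paths and neighborhoods by predicted height and applies these bounds to each piece [4, Theorem 8]. We analyze LASLiN directly.

### 1.1 Our Setup

**Network and Demand.** Each of $n$ nodes has a height, and the heights determine the edges. Messages are routed greedily, and each unit of demand pays one unit per hop.

**Prediction Model.** Each node receives an untrusted height in $\{1,\dots,L\}$, fixed before the algorithm makes its random choices. In [4], $L=\lceil \ln n\rceil$. Our proof works for every $L$.

### 1.2 Contributions

Our main contribution is a proof of [4, Theorem 8] from two short lemmas (Theorem 2). One random variable $M$, the largest number of records in an interval, controls all degrees and all path lengths. We show that $\mathbb E[2^M]\le (n+1)^{L+2}$. Jensen's inequality then gives robustness, and Markov's inequality gives the degree bound. The proof needs no preliminary study of purely random heights, no independence of indicator variables, and no separate probabilistic argument for degrees.

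We also settle a point about the statement. The consistency proof in [4] compares LASLiN with the predicted network, whose heights are at most $L$, but the definition of the optimum there places no limit on heights. Theorem 1 shows that the limit is necessary for consistency. Robustness holds without it.

## 2 Model and Metrics

The node set is $V=\{1,\dots,n\}$ with $n\ge2$, and $\log$ is the binary logarithm.

**Definition 1 (SLN and C-SLN).** Heights $h:V\to\mathbb R$ define a *continuous skip list network* (C-SLN), in which nodes $u<v$ are adjacent exactly when $h_x<\min(h_u,h_v)$ for all $u<x<v$. It is a *skip list network* (SLN) if the heights are positive integers.

**Definition 2 (Routing Path).** A message from $u$ to $v$ repeatedly hops to the neighbor closest to $v$ among those that do not lie beyond $v$. Consecutive nodes are adjacent, so every hop makes progress. We write $P_h(u,v)$ for the set of visited nodes, endpoints included, and $d_h(u,v)=|P_h(u,v)|-1$.

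**Definition 3 (Cost).** For a nonnegative demand matrix $W$, let
$$\mathrm{Cost}(h,W)=\sum_{u\ne v}W(u,v)\,d_h(u,v),\qquad |W|=\sum_{u\neq v}W(u,v).$$
Let $\mathrm{OPT}(W)$ be the least cost of an SLN, and $\mathrm{OPT}_L(W)$ the least cost of an SLN with heights at most $L$. Every message takes at least one hop, so $|W|\le \mathrm{OPT}(W)\le\mathrm{OPT}_L(W)$.

**Definition 4 (Consistency and Robustness).** An algorithm is

- *$\alpha$-consistent* if, for every $W$, some predictions give expected cost at most $\alpha\cdot\mathrm{OPT}_L(W)$;
- *$\beta$-robust* if, for every $W$, all predictions give expected cost at most $\beta\cdot\mathrm{OPT}(W)$.

## 3 Records in Continuous Skip List Networks

This section describes paths and neighborhoods for arbitrary heights, with ties allowed.

**Definition 5 (Record).** In a sequence of nodes, a node is a *record* if no earlier node is strictly higher. Let $R_h(u,v)$ be the set of records of the sequence of consecutive nodes that starts at $u$ and ends at $v$. This sequence runs leftwards if $v<u$.

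**Lemma 1 (Paths and Neighbors).** *For any heights $h$:*

1. *$P_h(u,v)=R_h(u,v)\cup R_h(v,u)$ for all $u\neq v$.*
2. *Every neighbor $w>u$ of $u$ lies in $R_h(u+1,n)$, and every neighbor $w<u$ lies in $R_h(u-1,1)$.*

*Proof.* (1) By symmetry, assume $u<v$. We must show that the route skips a node $x\in[u,v]$ exactly when $[u,v]$ contains a strictly higher node on each side of $x$. If $x$ is skipped, the ends of the hop over $x$ are two such nodes.

Conversely, let $a<x<b$ be the nearest such nodes. Every node strictly between them has height at most $h_x<\min(h_a,h_b)$, so $a$ and $b$ are adjacent. Consider the hop $y\to z$ of the route with $y\le a<z$. If $y=a$, the greedy rule gives $z\ge b$. If $y<a$, the hop passes over $a$, so $h_z>h_a$, which again forces $z\ge b$. In both cases the hop skips $x$.

(2) All nodes strictly between $u$ and $w$ are lower than $w$. ∎

## 4 Learning-Augmented C-SLN

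We begin by explaining why consistency must refer to $\mathrm{OPT}_L$. The argument counts nodes in a ball, as in [4, Theorem 7], and is not used in the proof of the main theorem.

**Theorem 1 (Unbounded Heights).** *There is a demand $W$ on which every random network that has maximum degree $\log^{O(1)}n$ with probability at least $1/2$ has expected cost $\Omega(\log n/\log\log n)\cdot\mathrm{OPT}(W)$.*

*Proof.* Let $W(1,v)=1$ for all $v>1$, with all other entries zero. The heights $(n,1,2,\dots,n-1)$ make node $1$ adjacent to every other node, so $\mathrm{OPT}(W)=n-1$. In a network of maximum degree at most $D$, at most $(D+1)^r$ nodes are within $r$ hops of node $1$. Taking $r=\lfloor\log_{D+1}(n/2)\rfloor$ leaves at least $n/2$ nodes farther away, so the cost is at least $rn/2$. For $D=\log^{O(1)}n$, we have $r=\Omega(\log n/\log\log n)$. ∎

Hence no algorithm that meets the degree bound of [4] can be $O(1)$-consistent against unbounded heights, whatever predictions it receives. We now turn to the algorithm.

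**Algorithm 1 (LASLiN [4]).** Node $v$ receives a prediction $p_v\in\{1,\dots,L\}$ and takes the height $h_v=p_v+U_v$, where the $U_v$ are independent and uniform in $(0,1)$.

The heights are almost surely distinct. Their relative order on any fixed set of nodes is uniform among the *admissible* orders, those in which a smaller prediction always means a lower node.

**Lemma 2 (Number of Records).** *Fix a sequence $\sigma$ of distinct nodes, of which $m_j$ have prediction $j$. Its number $r(\sigma)$ of records under the heights of LASLiN satisfies*
$$\mathbb E\big[2^{r(\sigma)}\big]\le\prod_{j=1}^L(m_j+1).$$

*Proof.* We use induction on the length of $\sigma$. For the empty sequence, both sides equal $1$.

Otherwise, let $i$ be the smallest prediction in $\sigma$. The lowest node is uniform among the $m_i$ nodes with prediction $i$. Given that it is $y$, the order of the remaining sequence $\sigma-y$ is still uniform among its admissible orders.

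Deleting the lowest node does not change which other nodes are records, and the lowest node is itself a record only if it comes first. So $2^{r(\sigma)}=2^{r(\sigma-y)}$, except for at most one of the $m_i$ choices of $y$, where the value doubles. Averaging over $y$ and applying the induction hypothesis to $\sigma-y$ gives
$$\mathbb E\big[2^{r(\sigma)}\big]\le\frac{m_i+1}{m_i}\cdot m_i\prod_{j\ne i}(m_j+1)=\prod_{j=1}^L(m_j+1).\qquad ∎$$

**Theorem 2 (Main Theorem).** *LASLiN is $1$-consistent and $2(L+2)\log(n+1)$-robust. For all predictions and all $c>0$, with probability at least $1-n^{-c}$, every degree and every routing path length is at most $2(L+2+c)\log(n+1)$.*

*In particular, for $L=\lceil\ln n\rceil$, LASLiN is $O(1)$-consistent and $O(\log^2n)$-robust, and has maximum degree $O(\log^2 n)$ with high probability.*

*Proof.* We start with consistency. If $p_y>p_x$, then $h_y>h_x$, so every record under $h$ is a record under $p$. By Lemma 1, $P_h(u,v)\subseteq P_p(u,v)$ for all $u\ne v$. Hence $\mathrm{Cost}(h,W)\le\mathrm{Cost}(p,W)$ for every outcome. For the best $p$, the right-hand side is $\mathrm{OPT}_L(W)$.

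Now fix arbitrary predictions and let $M=\max_{u,v\in V}|R_h(u,v)|$. By Lemma 1, every degree and every routing path length is at most $2M$. By Lemma 2,
$$\mathbb E\big[2^M\big]\le\sum_{u,v\in V}\mathbb E\big[2^{|R_h(u,v)|}\big]\le n^2(n+1)^L\le(n+1)^{L+2}.$$

Jensen's inequality gives $\mathbb E[M]\le(L+2)\log(n+1)$. Robustness follows, because $\mathrm{Cost}(h,W)\le 2M|W|\le 2M\cdot\mathrm{OPT}(W)$.

Markov's inequality gives
$$\Pr\big[M>(L+2+c)\log(n+1)\big]=\Pr\big[2^M>(n+1)^{L+2+c}\big]\le n^{-c},$$
which is the remaining claim. ∎

The case $L=1$ is the purely random network called Uniform in [4]. Its $O(\log n)$ bounds on path lengths and maximum degree, which the original proof takes as inputs, are therefore special cases of Theorem 2.

## 5 Related Work

**Skip list networks.** The model, the algorithm and the asymptotic guarantees of Theorem 2 are due to Dallot et al. [4]. So is the idea of proving consistency through the inclusion $P_h\subseteq P_p$, for which they indicate an induction along the path. They also state an equivalent of Lemma 1(1) while developing their dynamic program for optimum SLNs. We prove it from the greedy rule and use it for both consistency and robustness.

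The degree bound in [4, Theorem 6] treats the edges at a node as independent, which they are not. For $L=1$, the edges $\{1,3\}$ and $\{1,4\}$ have probabilities $1/3$ and $1/6$, but occur together with probability $1/12$. Counting records avoids this step. The graphs of Definition 1 also appear in time series analysis as horizontal visibility graphs [8].

**Records and random search trees.** Records are a classical tool for random search trees and treaps [5, 10]. For $L=1$, Lemma 2 is the well-known fact that $2^r$ has mean $m+1$ when $r$ counts the records of a random permutation of $m$ elements; see [7, 9]. Our induction adapts the standard recurrence behind that fact to orders constrained by predictions. Bounding a maximum through its base-two exponential is also standard, for instance in the textbook analysis of the height of a random binary search tree [3].

**Learning-augmented data structures.** Priorities made of a predicted integer and a uniform fraction were used earlier for treaps by Cao et al. [1] and Chen et al. [2]. They bound expected depths with one harmonic sum for each integer value, and Lemma 2 is an exponential counterpart of that estimate. Zip-zip trees [6] similarly break ties between integer ranks with a second, uniform rank.
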